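# A Proof by Insertion Sort of the Transformational Characterization of Equivalent Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering (1995) showed that a Bayesian network structure can be turned into any equivalent structure by covered edge reversals, one for each edge on which the two disagree. We give a simpler proof. We rearrange a topological sort of the first structure into one of the second by insertion sort, keeping all edges directed from left to right. A single symmetric observation about three nodes shows that every edge reversed along the way is covered. The argument also yields the Verma–Pearl criterion, together with short proofs of the two lemmas on which Chickering's identification of compelled edges rests.

## 1 INTRODUCTION

The structure of a Bayesian network is an acyclic directed graph, or *dag*, and different dags can represent exactly the same distributions. Such dags are called *equivalent*. The main theorem of Chickering (1995, Theorem 2) joins any two equivalent dags by a shortest possible sequence of local changes, called *covered edge reversals*. To show that a quantity such as a score or a parameter count is constant on an equivalence class, one therefore has only one reversal to examine.

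The proofs known to us make an extremal choice of an edge and argue from v-structures, acyclicity and extremality that it is covered. They then restore the hypotheses for the new graph and repeat. Our contribution is a proof that replaces this process with one run of insertion sort. Whenever the sort exchanges two nodes, consider that pair together with everything to its left. One node of the pair is the last of this set in the initial order, and the other is the last in the final order. An uncovered edge would thus exhibit a v-structure present in only one of the two given dags.

In Section 2 we fix notation. In Section 3 we discuss earlier proofs, prove the characterization, and derive some consequences. The Appendix proves the one standard fact that we use, so that no argument depends on a cited result.

## 2 NOTATION

In this section we give the definitions and recall a necessary condition for equivalence.

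All dags have the same finite set of nodes. Each node is a variable with finitely many states, and at least two.[^1] We write $\Pi_x$ for the set of parents of $x$. A dag *represents* a distribution if that distribution is a product $\prod_x \theta(x \mid \Pi_x)$ of conditional distributions.

[^1]: Finiteness is only a convenience. For real-valued variables, read the proof of Lemma 1 with regular conditional distributions. Nothing else changes.

**Definition 1** *Dags $\mathcal{G}$ and $\mathcal{G}'$ are equivalent, written $\mathcal{G} \approx \mathcal{G}'$, when they represent the same distributions.*

**Definition 2** *We call an edge $x \rightarrow y$ covered when $\Pi_y = \Pi_x \cup \{x\}$.*

Nodes joined by an edge are *adjacent*, or *neighbors*. Forgetting the directions of the edges of a dag gives its *skeleton*. A triple $(x,y,z)$ of distinct nodes is a *v-structure* when $x \rightarrow y \leftarrow z$ and $x$ is not adjacent to $z$. For dags with a common skeleton, $\Delta(\mathcal{G},\mathcal{G}')$ is the set of edges of $\mathcal{G}$ that point the other way in $\mathcal{G}'$. A *topological sort* is a total order of the nodes in which parents precede their children.

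We need only the easy half of the criterion of Verma and Pearl. It is proved in the Appendix.

**Theorem 1** *[Verma and Pearl, 1990] Equivalent dags share their skeleton and their v-structures.*

## 3 THE CHARACTERIZATION AND SOME CONSEQUENCES

In this section we prove the characterization. Sections 3.1 and 3.2 are applications and play no part in the proof.

Chickering (1995) selects an edge of $\Delta(\mathcal{G},\mathcal{G}')$ with the earliest head and, subject to that, the latest tail. One inclusion between the parent sets takes three cases, and the other is left to a similar argument. A separate lemma shows that the reversal creates no cycle and preserves v-structures, so that the selection can be repeated. Versions of the result also appear in Heckerman et al. (1995) and Andersson et al. (1997).

Kočka et al. (2001, Lemma 4.2) use induction on the number of nodes. They take a sink of the target dag and repeatedly reverse the edge to an earliest child of that node. Besides v-structures, one inclusion uses acyclicity and the other uses the choice of the child. They too must re-establish acyclicity and the v-structure hypothesis after each reversal.

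The procedure we use is not new. Reordering a network by exchanging consecutive nodes appears in Shachter (1990). Matzkevich and Abramson (1993) use insertion sort for this purpose, starting from a specially constructed order and adding edges as they go, in order to compute minimal independence maps. They note that the list guarantees acyclicity and that no pair is exchanged twice. Peña (2011) found an error in their method and corrected it. The link between exchanges and covered edges also appears in Mohammadi et al. (2018). Moreover, our reversals are the ones Chickering's rule selects if it is handed our list as its topological sort. What we add is the argument of Lemma 2, which works for arbitrary topological sorts and consults the v-structures of the two given dags only.

We start with the familiar reason that covered reversals are harmless.

**Lemma 1** *Two dags that differ only by the reversal of a covered edge are equivalent.*

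**Proof:** Let the edge be $x \rightarrow y$, and let $\Pi$ be the parent set of $x$ before the reversal. The nodes $x$ and $y$ contribute $\theta(x \mid \Pi)\,\theta(y \mid x,\Pi)$ in one dag and $\theta'(y \mid \Pi)\,\theta'(x \mid y,\Pi)$ in the other. By the chain rule, each product ranges over all conditional distributions of $(x,y)$ given $\Pi$. All other nodes keep their parents. $\square$

The following algorithm maintains a list of the nodes. The *current dag* is the common skeleton with every edge directed from left to right in the list, so it is always acyclic. Exchanging two consecutive nodes reverses the edge between them, if there is one, and changes nothing else.

**Algorithm Sort-Nodes**$(\mathcal{G},\mathcal{G}')$
**Input:** Dags $\mathcal{G}$ and $\mathcal{G}'$ with the same skeleton and v-structures
**Output:** The sequence of reversals made in the current dag
(Let $<$ and $<'$ be any topological sorts of $\mathcal{G}$ and $\mathcal{G}'$.)

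1. List the nodes in the order $<$
2. **For** each node $y$, taken in the order $<$
3. &emsp;**While** the node $x$ immediately to the left of $y$ exists and satisfies $y <' x$, exchange $x$ and $y$

This is ordinary insertion sort. When the turn of $y$ begins, the nodes to its left are those that precede it in $<$, and they stand in the order $<'$.

**Lemma 2** *Whenever* **Algorithm Sort-Nodes** *reverses an edge, that edge is covered in the current dag.*

**Proof:** Suppose $x \rightarrow y$ is about to be reversed, and let $w$ be any node to the left of $x$. By the property just stated and the test in Step 3,

$$w,\,x < y \qquad\text{and}\qquad w,\,y <' x .$$

If $w$ were adjacent to $y$ but not to $x$, then $(w,y,x)$ would be a v-structure of $\mathcal{G}$ and not of $\mathcal{G}'$. If $w$ were adjacent to $x$ but not to $y$, then $(w,x,y)$ would be a v-structure of $\mathcal{G}'$ and not of $\mathcal{G}$. So $x$ and $y$ have the same neighbors to the left of $x$, which says that $\Pi_y = \Pi_x \cup \{x\}$. $\square$

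The characterization now follows.

**Theorem 2** *[Chickering, 1995] If $\mathcal{G} \approx \mathcal{G}'$, then the edges of $\Delta(\mathcal{G},\mathcal{G}')$ can be reversed one at a time, each exactly once, so that:*

1. *Every edge is covered at the moment it is reversed*
2. *Every graph along the way is a dag equivalent to $\mathcal{G}'$*
3. *The last graph is $\mathcal{G}'$*

**Proof:** By Theorem 1 we may run **Algorithm Sort-Nodes**. The list goes from $<$ to $<'$, so the current dag goes from $\mathcal{G}$ to $\mathcal{G}'$. An exchanged pair is left in the order $<'$ and is never exchanged again, so the edges reversed are those of $\Delta(\mathcal{G},\mathcal{G}')$, once each. They are covered by Lemma 2, and all the dags are equivalent by Lemma 1. $\square$

For example, to turn $a \rightarrow b \rightarrow c$ into $a \leftarrow b \leftarrow c$, the algorithm passes through the lists $abc$, $bac$, $bca$, $cba$. The choice of sorting method matters: exchanging $b$ and $c$ first would create the v-structure $a \rightarrow b \leftarrow c$.

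### 3.1 THE VERMA–PEARL CRITERION

We have not used the converse of Theorem 1. As in Kočka et al. (2001), it can be deduced from the transformation.

**Corollary 1** *Dags with the same skeleton and v-structures are equivalent.*

**Proof:** **Algorithm Sort-Nodes** turns one into the other, and Lemmas 1 and 2 apply to every reversal. $\square$

### 3.2 REVERSIBLE EDGES

An edge of a dag is *reversible* if it points the other way in some equivalent dag, and *compelled* otherwise. Chickering's algorithm for finding compelled edges rests on his Lemmas 3 and 4, which he derives through seven further lemmas. In this section we obtain both, as Corollaries 2 and 3, by examining one turn of the sort. The idea of permuting a clique whose members share their outside parents is his (1995, Lemmas 13 and 14).

**Lemma 3** *Let $\mathcal{G} \approx \mathcal{G}'$, and let $K$ consist of a node $y$ and all $x$ with $x \rightarrow y \in \Delta(\mathcal{G},\mathcal{G}')$. For every ordering of $K$ there is a dag equivalent to $\mathcal{G}$ in which (1) the edges within $K$ follow that ordering, (2) $y$ has the same parents outside $K$ as in $\mathcal{G}$, and (3) the children of $y$ in $\mathcal{G}$ keep their parent sets.*

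**Proof:** Stop **Algorithm Sort-Nodes** as the turn of $y$ begins. The current dag is equivalent to $\mathcal{G}$, and $y$ and all later nodes still have their original parents. The other members of $K$ are the neighbors that $y$ is about to pass. Let $u$ be the leftmost member of $K$, and let $C$ be the set of neighbors of $y$ to the left of $u$.

By Lemma 2, the parents of each $x \in K$ are the neighbors of $y$ to the left of $x$, namely $C$ and the earlier members of $K$. We can therefore slide the members of $K$ leftward, keeping their order, into a block that starts at $u$, without reversing any edge. Every exchange of consecutive nodes inside the block then reverses a covered edge. By Lemma 1, we can put the block in the required order without leaving the equivalence class. The parents of $y$ outside $K$ remain $C$, and no node that followed $y$ in $<$ has been moved. $\square$

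**Corollary 2** *If two edges of a triangle are reversible, so is the third.*

**Proof:** Suppose $z \rightarrow x$ is compelled and the edges joining $y$ to $x$ and to $z$ are reversible. In the equivalence class, choose $\mathcal{G}$ containing $x \rightarrow y$ and $\mathcal{G}'$ containing $y \rightarrow z$. By acyclicity, $\mathcal{G}$ contains $z \rightarrow y$ and $\mathcal{G}'$ contains $y \rightarrow x$. Thus $x,z \in K$ in Lemma 3, and some equivalent dag contains $x \rightarrow z$, a contradiction. $\square$

**Corollary 3** *Let $x \rightarrow y$ be an edge of $\mathcal{G}$ with $\Pi_y \subseteq \Pi_x \cup \{x\}$, and let $W$ be the set of parents of $x$ not adjacent to $y$. Then $x \rightarrow y$ is reversible exactly when $w \rightarrow x$ is reversible for all $w \in W$.*

**Proof: (if)** We use induction on $|W|$. If $W$ is empty, every parent of $x$ is a parent of $y$ by acyclicity, so $x \rightarrow y$ is covered. Some topological sort then has $y$ directly after $x$, and exchanging the two gives an equivalent dag by Lemma 1. Otherwise, take $w \in W$ and a dag $\mathcal{G}' \approx \mathcal{G}$ containing $x \rightarrow w$. Apply Lemma 3 to the node $x$, with an ordering that ends in $x,w$. In the resulting dag $\Pi_y$ is unchanged and $\Pi_x$ has become $\Pi_x \setminus \{w\}$, so the induction hypothesis applies.

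**(only if)** An equivalent dag containing $y \rightarrow x$ contains $x \rightarrow w$ for every $w \in W$, since otherwise it would have a v-structure $(w,x,y)$ that $\mathcal{G}$ lacks. $\square$

## APPENDIX: PROOF OF THEOREM 1

In this appendix we derive Theorem 1 directly from Definition 1. Call a set of at least two nodes *headed* if one of its members has all the others as parents. These are the sets recorded by the characteristic imset of Studený et al. (2010). We detect them with the standard parity distribution.

**Proof:** A pair is headed exactly when its nodes are adjacent. For nonadjacent $x$ and $z$, the set $\{x,y,z\}$ is headed exactly when $(x,y,z)$ is a v-structure. By symmetry, it therefore suffices to show that a set $S$ headed in $\mathcal{G}$ is headed in every $\mathcal{G}' \approx \mathcal{G}$.

Name two states of each variable $0$ and $1$. Let $p$ be uniform on the $0/1$ assignments that vanish outside $S$ and have even sum. Then $\mathcal{G}$ represents $p$: the member of $S$ that has the others as parents is their sum modulo 2, and those others are independent fair bits. Hence $\mathcal{G}'$ represents $p$ as well.

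Let $u$ be the last member of $S$ in a topological sort of $\mathcal{G}'$. Under $p$, the value of $u$ is determined by its predecessors. Its conditional distribution given those predecessors is its factor $\theta'(u \mid \Pi_u)$ in $\mathcal{G}'$, so it is determined by its parents. If some other member of $S$ were not a parent of $u$, then flipping both that member and $u$ would preserve the probability of an assignment and the values of the parents, while changing $u$. This is impossible, so $S$ is headed in $\mathcal{G}'$. $\square$
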